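# Keeping counties whole: exact and near-optimal inequalities from county-level data

Claude

*Autonomous unpublished manuscript*

**Abstract.** How strong a bound on the number of whole counties in a districting plan can be deduced from county populations and adjacencies? Shahmizad and Buchanan gave sufficient conditions for a set of counties to contain a split county. We extend them to a condition that is necessary and sufficient for this conclusion to follow from county-level data. Our main result is an approximation scheme. Suppose that the county-level graph is planar and that the upper population limit is at most twice the lower one. For any nonnegative county weights and any fixed ε, we compute a valid bound within a factor 1/(1−ε) of the best bound that county-level data can justify. The running time is polynomial in the input size and the state's population, and population balance is not relaxed. In contrast, the earlier inequalities can be off by a factor linear in the number of counties. For Florida's congressional districts, the one instance they left open, we give a county-level solution with 57 whole counties, matching their upper bound. We have not converted it to census blocks.

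**Keywords:** Political districting, whole counties, valid inequalities, approximation scheme, planar graphs

## 1 Introduction

Many states ask their mapmakers to divide counties only when necessary. To show that a map meets this standard, one must prove that no contiguous, population-balanced plan keeps more counties whole. A state may have hundreds of thousands of census blocks, but it has at most a few hundred counties. It is therefore natural to seek proofs that use only county populations and adjacencies.

Shahmizad and Buchanan [1] provide such proofs. Let $w_c\in\{0,1\}$ indicate whether county $c$ is whole. Their vicinity, generalized vicinity, and vertex cut theorems [1, Theorems 2, 3, 5] identify sets $W$ for which the *cover inequality*

$$\sum_{c\in W} w_c\le |W|-1 \tag{1}$$

is valid. With these inequalities inside a Benders decomposition, they solve 139 of 140 instances from the USA.

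Their conditions are only sufficient, and the resulting bounds carry no guarantee. For example, suppose that many counties, each as populous as a district may be, surround an overpopulated central county. Each outer county looks like a legal district. Yet the statewide population may allow just one district of that size. None of the three theorems detects this. We ask which inequalities follow from county-level data, and whether nearly the strongest ones can be found efficiently.

**Our contributions.**

1. *Near-optimal inequalities (Theorem 2).* Assume that the county-level graph is planar and that the population limits satisfy $U\le 2L$. For any weights $a\ge0$ and fixed $\varepsilon$, we find a valid inequality $\sum_c a_cw_c\le b$ with $b$ within a factor $1/(1-\varepsilon)$ of the smallest value that follows from county-level data. The time is polynomial in the input size and the state's population. The number of districts is arbitrary, and $L=U$ is allowed.
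2. *All cover inequalities (Theorem 4).* For arbitrary county-level graphs, we characterize the inequalities (1) that follow from county-level data. The three theorems of [1] are special cases.
3. *A strict separation (Proposition 5).* On instances with $n$ counties, those three theorems together can give the bound $n-1$ when the optimum is 1. Moreover, exponentially many cover inequalities of any kind can be needed to come within a factor of two.
4. *Florida (Proposition 9).* The optimum for Florida's congressional districts is 56 or 57 [1]. We show that no county-level argument can exclude 57.

Our upper bounds hold for every block-level graph. Their near-optimality is measured against the best county-level bound, which can exceed the optimum for a particular block-level graph. The approximation scheme is a theoretical result, as its exponent grows very quickly with $1/\varepsilon$.

**Outline.** Section 2 fixes notation and reviews earlier work. Section 3 states the main theorem and its algorithm. Section 4 characterizes the cover inequalities. Section 5 solves the algorithm's subproblem and proves the main theorem. Section 6 treats Florida, and Section 7 concludes.

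## 2 Background

### 2.1 Terminology and Notation

The *county-level data* consist of a connected graph $G_C$ on a set $C$ of $n$ counties, integer populations $p_c\ge0$, a number of districts $k\ge1$, and integer limits $1\le L\le U$. We write $p(S)=\sum_{c\in S}p_c$, and likewise for other vectors. The total population is $P=p(C)$. We assume $kL\le P\le kU$, since otherwise no plan exists. A vertex set $S$ is *connected* if it induces a connected subgraph, and $N(S)$ is its set of neighbors outside $S$.

A *realization* of the data is a graph $G$ with nonnegative integer vertex populations, together with a partition of its vertices into nonempty sets $V_c$ for $c\in C$. Each $V_c$ must have population $p_c$, and collapsing these sets must give $G_C$. The census-block graph is one realization. All realizations that we construct have connected counties, but our upper bounds do not require this.

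A *plan* partitions $G$ into $k$ connected districts with populations in $[L,U]$. County $c$ is *whole* if $V_c$ lies in one district. The maximum number of whole counties in a plan for $G$ is $\omega^*(G)$.

A set $W\subseteq C$ is *keepable* if some plan for some realization keeps every county of $W$ whole. Subsets of keepable sets are keepable. An inequality in $w$ is *county-valid* if it holds for every plan of every realization. This is what we mean by following from county-level data. For $a\ge0$, let

$$\hat\omega(a)=\max\{a(W): W\text{ is keepable}\}.$$

Then $\sum_c a_cw_c\le b$ is county-valid exactly when $b\ge\hat\omega(a)$. In particular, $\hat\omega(\mathbf 1)$ is the best county-level upper bound on $\omega^*(G)$.

### 2.2 Literature Review

The closest work is [1]. The related objective of minimizing county splits is studied in [2, 3]. Our county-level relaxation is a form of the *sketch* of Shahmizad and Buchanan [1, 2], who solve it by integer programming. We know of no earlier approximation guarantee for maximizing whole counties in this relaxation.

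Cohen-Addad, Klein, and Marx [4] give dynamic programs for districting on planar graphs of bounded width, with indivisible vertices and running time exponential in $k$. Bismuth, Segal-Halevi, and Shapira [5] limit the number of split items in number partitioning, where contiguity plays no role.

Several ideas in our proofs are borrowed. Theorem 4 rests on Hoffman's circulation theorem [6]. The reduction to bounded treewidth follows Baker's layering technique [7] in Klein's contraction form [8]. Section 5.3 adapts the linear grouping of Fernandez de la Vega and Lueker [9], and the device of sacrificing the least valuable bins, which is used for multiple knapsack problems [10]. We also need two results on planar graphs.

**Fact A** (contraction decomposition [11]; see [12, Theorem 1.2]). *Given a planar graph and an integer $h\ge1$, one can partition its vertices in polynomial time into $Z_1,\dots,Z_h$ so that, for each $i$, contracting all edges with both ends in $Z_i$ leaves treewidth $O(h)$.*

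**Fact B** (primal-dual bound for node-weighted Steiner forest [13]). *Consider a planar graph with vertex costs $a\ge0$ and some pairs of zero-cost vertices. Suppose $z\ge0$ satisfies $z(N(S))\ge1$ whenever $S$ contains exactly one vertex of some pair. Then some vertex set of cost at most $6\sum_v a_vz_v$ induces a subgraph that connects every pair.*

## 3 Overall Approach

We first describe keepable sets without reference to realizations. The *reservoirs* of $W\subseteq C$ are the components of $G_C-W$. We denote their collection by $\mathcal R$.

**Definition 1** (sketch). A sketch for $W$ consists of nonempty connected sets $T_1,\dots,T_k\subseteq C$ and integer *shares* $x_{jR}\ge0$, for $j\le k$ and $R\in\mathcal R$, such that:

- (S1) each county of $W$ lies in exactly one $T_j$;
- (S2) $x_{jR}=0$ unless $T_j$ meets $R$, and $\sum_jx_{jR}=p(R)$;
- (S3) $L\le p(T_j\cap W)+\sum_Rx_{jR}\le U$ for each $j$.

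A sketch is *saturated* if the sets $T_j$ cover $C$ and each contains every reservoir that it meets. Any sketch can be saturated. Add to $T_j$ the reservoirs that it meets, and then attach each remaining reservoir to the set containing one of its neighbors in $W$.

The *fully divisible realization* $G^\infty$ is defined as follows. County $c$ has $p_c$ vertices of population one and $k$ vertices $(c,1),\dots,(c,k)$ of population zero. Two vertices are adjacent when their counties are equal or adjacent. This graph is generally not planar.

**Lemma 1.** *The following are equivalent: (i) $W$ is keepable; (ii) $W$ has a sketch; (iii) some plan for $G^\infty$ keeps $W$ whole.*

*Proof.* (i)⟹(ii). Let $T_j$ be the set of counties that district $j$ meets, and let $x_{jR}$ be its population in $R$.

(ii)⟹(iii). Take a saturated sketch. Give district $j$ all vertices of the counties in $T_j\cap W$. For each reservoir $R\subseteq T_j$, give it the vertices $(c,j)$ with $c\in R$ and any $x_{jR}$ unassigned unit vertices of $R$. Give each leftover zero-population vertex to a district whose set $T_j$ contains its county. District $j$ now meets exactly the counties of $T_j$, so it is connected. It is balanced by (S3).

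(iii)⟹(i) is immediate. □

**Theorem 2** (near-optimal inequalities). *Fix a rational $\varepsilon\in(0,1)$. Suppose we are given county-level data with $G_C$ planar and $U\le2L$, and rational weights $a\ge0$. In time polynomial in $n$, $P$, and the encoding length of $a$, one can find a set $W$ and a sketch for it with*

$$a(W)\ge(1-\varepsilon)\,\hat\omega(a).$$

*Consequently, the inequality*

$$\sum_{c\in C}a_cw_c\le \frac{a(W)}{1-\varepsilon} \tag{2}$$

*is county-valid, and no right-hand side smaller than $a(W)$ is county-valid.*

The condition $U\le2L$ permits population deviations up to ±33%. By Lemma 1, the theorem also yields near-optimal plans for fully divisible instances.

*Remark 1.* The theorem gives approximate separation of binary points $w^*$. Take $a=w^*$. Either $w^*$ violates (2), or the returned sketch keeps whole at least a $1-\varepsilon$ fraction of the counties selected by $w^*$.

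The algorithm is as follows. Schedules and the constant $M=M(\varepsilon)$ are defined in Section 5.

1. Apply Fact A to $G_C$ with $h=\lceil2/\varepsilon\rceil$.
2. For each $i$, contract the edges inside $Z_i$, adding populations and giving the images of $Z_i$ weight zero.
3. In each contracted instance, find a heaviest set that has an $M$-simple schedule.
4. Undo the contractions and return the best of these sets.

Some error is unavoidable.

**Proposition 3.** *Deciding whether $\hat\omega(\mathbf1)=n$ is NP-hard, even for planar $G_C$ with unit populations and $L=U=3$. Unless P = NP, the running time in Theorem 2 therefore cannot also be polynomial in $1/\varepsilon$.*

*Proof.* With $k=n/3$, the set $C$ is keepable exactly when $G_C$ can be partitioned into connected triples. This is NP-complete for planar graphs [14]. Taking $\varepsilon<1/n$ would decide it. □

## 4 Reservoir Inequalities

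### 4.1 A Complete Family

For $A\subseteq W$, let $\mathcal R(A)$ be the set of reservoirs adjacent to $A$. Call a nonempty set $A\subseteq W$ a *group* if $p(A)\le U$ and the union of $A$ with the reservoirs in $\mathcal R(A)$ is connected. Write $y^+=\max\{y,0\}$.

**Definition 2** (grouping). A grouping of $W$ is a partition $\mathcal A$ of $W$ into groups, together with integers $q_R\ge0$ for $R\in\mathcal R$, such that $|\mathcal A|+\sum_Rq_R=k$ and every $\mathcal S\subseteq\mathcal R$ satisfies

$$Lq(\mathcal S)+\sum_{\substack{A\in\mathcal A\\ \mathcal R(A)\subseteq\mathcal S}}(L-p(A))^+\ \le\ \sum_{R\in\mathcal S}p(R)\ \le\ Uq(\mathcal S)+\sum_{\substack{A\in\mathcal A\\ \mathcal R(A)\cap\mathcal S\ne\emptyset}}(U-p(A)). \tag{3}$$

**Theorem 4** (reservoir inequalities). *Inequality (1) is county-valid if and only if $W$ has no grouping. Moreover, any plan that keeps $W$ whole yields a grouping whose groups are the nonempty intersections of its districts with $W$.*

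*Proof.* Take a plan that keeps $W$ whole, and form its sketch as in Lemma 1. Let $\mathcal A$ consist of the nonempty sets $T_j\cap W$. Every other $T_j$ lies in a single reservoir; let $q_R$ count those in $R$.

If $A=T_j\cap W$ is nonempty, every reservoir met by the connected set $T_j$ is adjacent to $A$. Hence $A$ is a group. Its district takes between $(L-p(A))^+$ and $U-p(A)$ people from reservoirs, all from $\mathcal R(A)$. The districts counted on the left of (3) use no reservoir outside $\mathcal S$. Every district that uses a reservoir in $\mathcal S$ is counted on the right. So (3) holds.

Conversely, take a grouping and set up a transportation problem in which reservoir $R$ must ship exactly $p(R)$. Each group $A$ is a customer that can be served by $\mathcal R(A)$ and has demand interval $[(L-p(A))^+,\,U-p(A)]$. Each $R$ also has $q_R$ private customers with interval $[L,U]$.

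By Hoffman's theorem [6], an integer solution exists if and only if, for every set $\mathcal S$ of suppliers, the supply of $\mathcal S$ is

- at least the total lower demand of the customers that can be served only by $\mathcal S$, and
- at most the total upper demand of the customers that $\mathcal S$ can serve.

These are the conditions (3). For the customer $A$, let $T_j$ be the union of $A$ and $\mathcal R(A)$. For a private customer of $R$, let $T_j=R$. With the shipments as shares, this is a sketch, so $W$ is keepable. □

*Remark 2.* Theorem 5 of [1] concerns a vertex cut $W$ whose counties must lie in different districts, so that all groups are singletons. Its condition follows from (3) by taking $\mathcal S$ to be one reservoir and weakening $(L-p_c)^+$ to $L-p_c$.

*Remark 3.* The *vicinity* of $c$ in [1] consists of the counties reachable from $c$ by a path whose population, omitting the last county, is at most $U$. Suppose that a plan keeps $W$ whole and that $W$ contains this vicinity. Let $A$ be the group of $c$, and let $A_0$ be the component of $A$ containing $c$. Since $p(A_0)\le U$, we have $N(A_0)\subseteq W$. The definition of a group then forces $A=A_0$ and $\mathcal R(A)=\emptyset$. Thus $c$ lies in a district made of whole counties, whose balance is the case $\mathcal S=\emptyset$ of (3). Applying this to one or several counties $c$ gives Theorems 2 and 3 of [1].

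### 4.2 Strength of the Inequalities

The next result shows that Theorem 4 is strictly stronger than its predecessors. It also explains why Theorem 2 goes beyond cover inequalities.

**Proposition 5.** *For integers $1\le r<m$, there is an instance with $m+1$ counties and $U=L+1$, realized by a tree $G$, such that:*

1. *$\omega^*(G)=\hat\omega(\mathbf1)=r$;*
2. *a binary point with $m$ ones satisfies all vicinity, generalized vicinity, articulation, and vertex cut inequalities of [1];*
3. *for each integer $s$ with $r<s\le m$, cutting off all binary points with $s$ ones takes at least $(m/s)^{r+1}$ valid cover inequalities.*

*Proof.* Let $G_C$ be a star with $m$ leaves of population $m+1$ and a center of population $2m+r$. Set $k=m+3$, $L=m$, and $U=m+1$. Then $P=kL+r$, so every plan has exactly $r$ districts of population $U$. Each whole leaf needs its own such district, and the center is overpopulated. Hence $\hat\omega(\mathbf1)\le r$.

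Realize each county as a path of unit vertices. Join one end of each path to an extra vertex $v$ of population zero in the center county. Any $r$ leaves can then be kept whole, as follows. Each of them forms a district. In every other leaf, the $m$ vertices farthest from $v$ form a district. The remaining $m-r$ leaf vertices join $v$ and the first $r$ vertices of the center's path. The rest of that path forms two districts. This proves part 1.

Every vicinity and every vertex cut contains the center. So the point that selects all leaves and omits the center proves part 2.

For part 3, every set of $s$ leaves must contain the support of one of the inequalities. Such a support has at least $r+1$ leaves, so it lies in at most a fraction $(s/m)^{r+1}$ of these sets. □

For $r=1$, the earlier bound is too large by a factor $n-1$. For $m=4r$ and $s=2r$, any bound below twice the optimum needs at least $2^{r+1}$ cover inequalities. Theorem 2 applies to both cases and gives a near-optimal bound with one inequality.

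## 5 Subproblem

In Sections 5.1–5.3, $G_C$ has a rooted tree decomposition with bags $B_t$ of size at most $\beta$ and at most two children per node. Let $V_t$ be the union of the bags in the subtree of $t$. Let $\partial_t$ be the intersection of $B_t$ with its parent's bag, with $\partial_t=\emptyset$ at the root. Put $X_t=V_t\setminus\partial_t$. We use three standard properties:

- (D1) $N(X_t)\subseteq\partial_t$.
- (D2) A county of $X_t$ occurs only in bags of the subtree of $t$. A county outside $V_t$ occurs in none of them.
- (D3) $X_t$ is the disjoint union of $B_t\setminus\partial_t$ and the sets $X_s$ for the children $s$ of $t$.

Bounded treewidth does not directly give an efficient dynamic program. Arbitrarily many districts can pass through one split county of $\partial_t$, each with a different partial population. We will show that a nearly optimal sketch can be described with a bounded number of distinct populations at each node.

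### 5.1 Schedules

**Definition 3** (schedule). A schedule for $W$ is a sketch with two additions for each district $j$:

- a *seat*, which is a node whose bag meets $T_j$;
- integer *draws* $d(j,t,c)\ge0$, for nodes $t$ and counties $c\in(T_j\cap B_t)\setminus W$, such that $x_{jR}$ is the sum of its draws through counties of $R$.

The *inner population* of $j$ at $t$ is $p(T_j\cap W\cap X_t)$ plus its draws in the subtree of $t$. Its remaining population is *outer*. Its *load* at $t$ is the outer population if its seat is in the subtree of $t$, and the inner population otherwise. The schedule is *$M$-simple* if, for each $t$, the districts meeting $\partial_t$ have at most $M$ distinct loads at $t$.

Thus the load is the population on the side away from the seat. A draw through $c$ may exceed $p_c$, because only reservoir totals are constrained.

**Lemma 6.** *For fixed $\beta$ and $M$, an $M$-simple schedule maximizing $a(W)$, if one exists, can be found in time polynomial in the input size and $P$.*

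*Proof.* A *partial schedule* at $t$ specifies $W\cap V_t$ and at most $k$ *fragments*. A fragment is a nonempty set $T\subseteq V_t$ with draws in the subtree of $t$. It may also have a seat in that subtree, in which case it declares a final population in $[L,U]$. This defines its loads throughout the subtree. We require the following.

- Each county of $W\cap V_t$ lies in exactly one fragment.
- A fragment that misses $\partial_t$ is *finished*: it is connected, seated, and has load zero. In any other fragment, every component meets $\partial_t$.
- Each component of $V_t\setminus W$ that misses $\partial_t$ has *balance* zero. The balance is its population in $X_t$ minus the draws through it.
- At each node $s$ of the subtree, loads lie in $[0,U]$, balances lie in $[-P,P]$, and the fragments meeting $\partial_s$ have at most $M$ distinct loads.

An $M$-simple schedule restricts to a partial schedule at every node. Partial schedules at the root with $k$ fragments are exactly the $M$-simple schedules.

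The *record* of an unfinished fragment $T$ lists $T\cap\partial_t$, the partition of this set by the components of $T$, whether the fragment is seated, and its load. The *summary* of a partial schedule lists:

- the set $W\cap\partial_t$;
- the partition of $\partial_t\setminus W$ by the components of $V_t\setminus W$, with their balances;
- the number of finished fragments;
- the multiset of records.

At most $M$ loads occur, so the multiset has a bounded number of distinct members. Since $k\le P$ and no load need exceed $P$, there are polynomially many summaries. For each, we compute the largest attainable $a(W\cap X_t)$, working from the leaves upward.

At node $t$, enumerate the children's summaries and a consistent set $W\cap B_t$. A fragment that misses $B_t$ is a finished fragment of a child. Any other fragment is formed from:

- a nonempty set $Q\subseteq B_t$;
- one unfinished fragment with boundary $Q\cap\partial_s$ from each child $s$ for which this set is nonempty, with at most one of these fragments seated;
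- new draws at $t$.

Its connectivity is determined by $Q$ and the child records. Let $z$ be the sum of the new draws, $p((Q\cap W)\setminus\partial_t)$, and the loads of the unseated child fragments. If a child fragment is seated with load $\rho$, the new load is $\rho-z$. Otherwise the fragment stays unseated with load $z$, or is seated at $t$ with load $y-z$ for a declared $y\in[L,U]$.

Form these fragments one at a time. Keep a tally of the child records used, the records produced, the number of fragments finished, and the total draws and number of fragments at each county of $B_t$. There are polynomially many tallies and polynomially many choices for the next fragment. A graph search therefore finds all attainable tallies that use every child record.

Such a tally, together with the children's summaries, determines whether the requirements hold at $t$, and it determines the new summary. The objective value is the sum of the children's values and $a((W\cap B_t)\setminus\partial_t)$. Backtracking recovers a schedule. □

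### 5.2 Classes and Items

Now suppose that $G_C$ is planar. Fix a saturated sketch for $W$ and an integer $K\ge1$.

Two counties of $C\setminus W$ are *equivalent* if they lie in one component of $G_C-Y$ for every $Y\subseteq W$ with $|Y|<K$. This is an equivalence relation, and each of its *classes* is a union of reservoirs. A class *crosses* $t$ if it meets both $X_t$ and $C\setminus X_t$.

For a class $\Gamma$, let $s(\Gamma)$ be the deepest node $s$ with $\Gamma\subseteq X_s$. Order the classes by nondecreasing depth of $s(\Gamma)$, breaking ties arbitrarily. The *home* of a district is the earliest class that it meets.

If district $j$ has home $\Gamma$, its *items* are the components of $T_j\setminus\Gamma$. Each item is adjacent to $\Gamma$. A district that meets no class has no home, and its only item is $T_j$. Items of different districts count as different objects, even if they overlap.

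**Lemma 7.** *Let $\gamma=(K+1)^{3^\beta}$ and $\kappa=2(\beta+\gamma)K$.*

1. *There is a set $F\subseteq W$ with $a(F)\le6a(W)/K$ such that each class lies in a single reservoir of $W\setminus F$.*
2. *For any two distinct classes, fewer than $K$ districts meet both.*
3. *At most $\gamma$ classes cross any node.*
4. *For each node $t$, at most $\beta\kappa$ items meet $\partial_t$.*

*Proof.* (1) Apply Fact B to all equivalent pairs. Give $c\in W$ cost $a_c$ and $z_c=1/K$. Give every other county cost zero and $z_c=1$. Suppose that $S$ contains exactly one county of an equivalent pair. If $N(S)\not\subseteq W$, then $z(N(S))\ge1$. Otherwise $N(S)$ is a subset of $W$ that separates the pair, so $|N(S)|\ge K$ and again $z(N(S))\ge1$. Let $F$ be the intersection of $W$ with the set from Fact B.

(2) Some $Y\subseteq W$ with $|Y|<K$ separates a county of one class from a county of the other. It cannot separate equivalent counties, so it separates the two classes entirely. A district meeting both contains a county of $Y$, and each such county lies in only one district.

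(3) Call a red, blue, and black coloring *admissible* if its black counties lie in $W$ and no edge joins red to blue. Two counties of $C\setminus W$ are inequivalent exactly when some admissible coloring of $C$ with fewer than $K$ black counties makes the first red and the second blue.

Let $c\in X_t\setminus W$. For each coloring of $\partial_t$, record the least number of black counties in $X_t$ over admissible extensions to $V_t$ that make $c$ red. Record $K$ instead if this number exceeds $K$ or no extension exists. Call the resulting list the *signature* of $c$. There are at most $\gamma$ signatures.

Suppose that distinct classes $\Gamma,\Gamma'$ cross $t$, and that $c\in\Gamma\cap X_t$ and $c'\in\Gamma'\cap X_t$ have the same signature. Pick $v\in\Gamma'\setminus X_t$. Take an admissible coloring with $c$ red, $v$ blue, and fewer than $K$ black counties. By equality of signatures, we can recolor $X_t$ so that $c'$ is red without increasing the number of black counties. The result is admissible by (D1). It separates $c'$ from $v$, a contradiction.

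(4) Call a district a *visitor* of $\Gamma$ if it meets $\Gamma$ and has another home. We claim that $\Gamma$ has at most $\kappa$ visitors. Put $s=s(\Gamma)$.

Each county of $\partial_s$ lies in $W$ or in a class other than $\Gamma$. By (S1) and part 2, at most $\beta K$ visitors meet $\partial_s$.

Any other visitor lies inside $X_s$, so its home $\Gamma'$ meets $X_s$. Since $\Gamma'$ precedes $\Gamma$, it is not contained in $X_{s'}$ for a child $s'$ of $s$. By (D3), it meets $B_s$ or crosses a child of $s$. There are at most $\beta+2\gamma$ such classes, and each accounts for fewer than $K$ visitors. This proves the claim.

A county of $W$ lies in one item. A county of a class lies only in items of visitors of that class, one item per visitor. So each county of $\partial_t$ lies in at most $\kappa$ items. □

### 5.3 Repacking

Once the counties of $F$ may be split, districts with the same home can exchange items without losing contiguity. We use this freedom to standardize their loads.

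**Lemma 8.** *Suppose that $G_C$ is planar and $U\le2L$. For each $\delta\in(0,1)$ there is a constant $M=M(\beta,\delta)$ with the following property. Every keepable set $W$ has a subset $W'$ that admits an $M$-simple schedule and satisfies $a(W')\ge(1-\delta)a(W)$.*

*Proof.* Take a saturated sketch for $W$, and let $y_j$ be the population of district $j$. The construction will preserve every $y_j$. Set

$$K=\lceil12/\delta\rceil,\qquad \theta=1/\lceil24/\delta\rceil,\qquad u=\lceil\theta L\rceil,$$

and take $F$ from Lemma 7.

The *size* of an item $I$ of district $j$ is $p(I\cap W)+\sum_{R\subseteq I}x_{jR}$. The sizes of the items of $j$ sum to at most $y_j$. If $j$ has home $\Gamma$, choose an edge from $I$ to $\Gamma$ and a node whose bag contains both its ends. This node is the *anchor* of $I$. The districts with home $\Gamma$ are the *residents* of $\Gamma$.

Steps 1–3 apply to each class $\Gamma$ with $m\ge1/\theta$ residents. All other districts keep their items.

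*Step 1: dissolve a few districts.* Let $g=\lceil\theta m\rceil\le2\theta m$. *Dissolve* the $6g\le m/2$ residents with the smallest weights $a(T_j\cap W)$. This means that their items are discarded and their counties need no longer be whole.

In each other resident that has items, designate a largest item as its *core*. Cores stay in place. Every non-core item has size at most $U/2\le L$. Call it *big* if its size is at least $u$, and *small* otherwise.

*Step 2: shift the big items.* A resident has at most $U/u\le2/\theta$ big items. List all big items of these residents by size, $z_1\ge\dots\ge z_\nu$, where $\nu\le2m/\theta$.

Make the first $\min\{g,\nu\}$ of them the cores of distinct dissolved districts. They fit, because their sizes are at most $L$. For $i\le\nu-g$, move item $i+g$ to the place vacated by item $i$, and *pad* it to size $z_{g\lceil i/g\rceil}$. Here padding is extra population, to be supplied in Step 4. Since $i\le g\lceil i/g\rceil<i+g$, we have

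$$z_{i+g}\le z_{g\lceil i/g\rceil}\le z_i.$$

So the padding is nonnegative and the padded item fits. At most $\nu/g\le2/\theta^2$ padded sizes occur.

*Step 3: redistribute the small items.* Let $\sigma_j$ be the total size of the small items of an undissolved resident $j$. Give it the *budget* $u\lfloor\sigma_j/u\rfloor$. Give the budget $u\lfloor L/u\rfloor$ to each of $5g$ dissolved districts that have no core.

List the small items by the preorder of their anchors. Take the budgets in turn, and assign to each the longest initial segment of the remaining list that fits. Call this segment a *run*.

If an item were left over, every budget would be filled to within $u-1$. Since $u-1<\theta L$, the total size placed would be at least

$$\sum_j\sigma_j-2\theta Lm+5g(1-2\theta)L\ >\ \sum_j\sigma_j,$$

which is impossible. So all small items are placed. Pad each nonempty run to its budget.

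*Step 4: build the schedule.* Obtain $W'$ from $W$ by deleting $F$ and the counties of all dissolved districts. In each class we dissolved the lightest residents, and at most a $12\theta$ fraction of them. Hence

$$a(W\setminus W')\le(6/K+12\theta)\,a(W)\le\delta\,a(W).$$

Each class $\Gamma$ lies in one reservoir $R_\Gamma$ of $W'$. For a resident $j$ of $\Gamma$, let $T'_j$ be the union of $R_\Gamma$ and its current items. This set is connected, since each item is adjacent to $\Gamma$. A district without a home keeps its set.

The seat of a district is the anchor of its core, if it has a core. Otherwise it is any node whose bag meets its home or, if it has no home, meets $T_j$. We make three kinds of draws.

- For each retained item $I$, its current district draws the old share in each reservoir $R\subseteq I$ through a county of $R$. It also draws $p_c$ through each $c\in I\cap F$. Each draw is placed at any node whose bag contains the county used.
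- The padding of a big item is drawn through $\Gamma$ at its anchor. The padding of a run is drawn through $\Gamma$ at the anchor of its first item.
- Each resident draws a *filler* through $\Gamma$ at its seat, bringing its population to $y_j$. By Steps 2 and 3, the filler is nonnegative.

Each county of $W'$ lies in exactly one retained item, which gives (S1). The populations are unchanged, which gives (S3).

For (S2), note that the population of a retained item is still taken from the same counties and old reservoirs. All other population formerly held by the residents of $\Gamma$ lies in $R_\Gamma$. Indeed, it lay either in $\Gamma$ or in a dissolved district, whose set $T_j$ is connected, meets $\Gamma$, and avoids $W'$. Its total is the sum of the residents' $y_j$ minus the sizes of their retained items. This equals their total padding and filler, all of which is drawn through $\Gamma\subseteq R_\Gamma$. So every reservoir of $W'$ supplies exactly its population.

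*Step 5: count the loads.* Fix a node $t$. Set aside the at most $\beta\kappa$ districts holding an item that meets $\partial_t$. Every item of any other district lies inside $X_t$ or outside $V_t$. By (D2), its anchor and its entire size are counted on that same side of $t$.

Such a district has load zero if it has no home. It also has load zero if its home lies inside $X_t$ or outside $V_t$. In that case, (D1) and (D2) put its items, padding, filler, and seat on the same side as its home.

Every remaining class meets $\partial_t$ or crosses $t$, so there are at most $\beta+\gamma$ of them. A class with fewer than $1/\theta$ residents contributes fewer than $1/\theta$ loads.

Consider a class that was repacked. The subtree of $t$ is an interval in preorder, so at most two runs have anchors on both sides of $t$. Set their districts aside. In every other resident, the core and filler lie on the side of the seat. Its load is therefore a sum of at most $2/\theta$ padded big sizes and at most one budget. Budgets are multiples of $u$ not exceeding $U\le2u/\theta$. Altogether, the number of loads at $t$ is at most

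$$M=1+\beta\kappa+(\beta+\gamma)\Big(2+(2\theta^{-2}+1)^{2/\theta}(2/\theta+1)\Big).\qquad\square$$

### 5.4 Proof of Theorem 2

Each contracted graph in the algorithm is planar and has treewidth $O(h)$. For fixed $\varepsilon$, we can compute in polynomial time a tree decomposition of the required form with $\beta=O(h)$ [15]. Set $M=M(\beta,\varepsilon/2)$. By Lemma 6, the algorithm runs within the stated time.

A sketch in a contracted instance lifts to a sketch in $G_C$ by taking preimages. Connected sets lift to connected sets, reservoirs lift to reservoirs, and the weight does not decrease. So the returned set $W$ has a sketch.

Let $W^*$ attain $\hat\omega(a)$. Some $i$ satisfies $a(W^*\cap Z_i)\le a(W^*)/h$. Every realization of the original data becomes a realization of the $i$th contracted instance when the corresponding counties are merged. Hence $W^*\setminus Z_i$ is keepable in that instance. Lemmas 6 and 8 give

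$$a(W)\ge(1-\varepsilon/2)(1-1/h)\,a(W^*)\ge(1-\varepsilon)\,\hat\omega(a).$$

Thus $a(W)\le\hat\omega(a)\le a(W)/(1-\varepsilon)$, which proves both claims about (2). □

## 6 Case Study for Florida

Florida has 67 counties and a 2020 population of 21,538,187 [16]. With $k=28$ and a ±0.5% deviation, the limits are $L=765{,}375$ and $U=773{,}067$. Shahmizad and Buchanan [1] draw a plan with 56 whole counties and prove that 58 is impossible.

**Proposition 9.** *For Florida's congressional county-level data, a set of 57 counties is keepable. The realization can be obtained from $G_C$ by subdividing edges and adding pendant vertices, which preserves planarity.*

*Proof.* Table 1 divides ten counties, with the following populations: Walton (75,305), Duval (995,567), Lake (383,956), Orange (1,429,908), Pinellas (959,107), Hillsborough (1,459,762), Charlotte (186,847), Palm Beach (1,492,191), Broward (1,944,375), and Miami-Dade (2,701,767). The shares of each sum to its population. Each of the other 57 counties appears once, and every total lies in $[L,U]$.

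**Table 1:** A county-level solution for Florida.

| District | Whole counties | Their population | Shares of split counties | Total |
|---|---|---:|---|---:|
| 1 | Okaloosa, Santa Rosa, Escambia | 721,573 | Walton 47,000 | 768,573 |
| 2 | Holmes, Washington, Bay, Jackson, Calhoun, Gulf, Franklin, Liberty, Gadsden, Leon, Wakulla, Jefferson, Madison, Taylor | 739,833 | Walton 28,305 | 768,138 |
| 3 | Nassau, Baker, Union, Columbia, Hamilton, Suwannee, Lafayette | 270,160 | Duval 499,567 | 769,727 |
| 4 | St. Johns | 273,425 | Duval 496,000 | 769,425 |
| 5 | Marion, Putnam, Clay, Bradford | 695,777 | Lake 76,000 | 771,777 |
| 6 | Sumter, Citrus, Levy, Dixie, Gilchrist, Alachua | 639,601 | Lake 132,000 | 771,601 |
| 7 | Volusia, Flagler | 668,921 | Lake 103,000 | 771,921 |
| 8 | Polk | 725,046 | Lake 47,000 | 772,046 |
| 9 | Seminole | 470,856 | Orange 301,000 | 771,856 |
| 10 | Osceola | 388,656 | Orange 383,000 | 771,656 |
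| 11 | none | 0 | Lake 25,956; Orange 745,908 | 771,864 |
| 12 | Brevard, Indian River | 766,400 | none | 766,400 |
| 13 | Pasco, Hernando | 756,406 | Hillsborough 11,869 | 768,275 |
| 14 | none | 0 | Pinellas 768,000 | 768,000 |
| 15 | none | 0 | Pinellas 191,107; Hillsborough 576,893 | 768,000 |
| 16 | none | 0 | Hillsborough 768,000 | 768,000 |
| 17 | Manatee, Hardee, DeSoto, Highlands, Okeechobee | 599,892 | Hillsborough 103,000; Charlotte 66,000 | 768,892 |
| 18 | Lee | 760,822 | Charlotte 7,847 | 768,669 |
| 19 | Sarasota, Glades, Hendry | 485,751 | Charlotte 113,000; Palm Beach 170,000 | 768,751 |
| 20 | Martin, St. Lucie | 487,657 | Palm Beach 281,000 | 768,657 |
| 21 | none | 0 | Palm Beach 768,000 | 768,000 |
| 22 | none | 0 | Palm Beach 273,191; Broward 494,809 | 768,000 |
| 23 | none | 0 | Broward 768,000 | 768,000 |
| 24 | none | 0 | Broward 681,566; Miami-Dade 86,434 | 768,000 |
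| 25 | none | 0 | Miami-Dade 768,000 | 768,000 |
| 26 | none | 0 | Miami-Dade 768,000 | 768,000 |
| 27 | Collier | 375,752 | Miami-Dade 393,000 | 768,752 |
| 28 | Monroe | 82,874 | Miami-Dade 686,333 | 769,207 |

District 19 is spanned by the path Sarasota–Charlotte–Glades–Hendry–Palm Beach. In every other row with whole counties, each whole county after the first borders an earlier one, and each split county borders a whole one. The remaining rows consist of one county or two adjacent counties. So each district has a spanning tree in which its split counties have degree at most one, except for Charlotte in district 19. No two districts share two counties, so these trees are edge-disjoint.

Let the vertex of each split county carry one of its shares, choosing that of district 19 for Charlotte. Put each other share on a new vertex of the same county. The new vertex subdivides that district's tree edge next to the county's vertex. If the district lies within the county, the new vertex is pendant instead. All counties and all districts are connected in the resulting realization. □

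Hence no county-valid inequalities can lower the bound from 57 to 56. We have not assigned census blocks to these shares, so the block-level instance remains open. Each row has at most two shares and lies more than 1,000 people from both limits. Any contiguous assignment that matches each share to within 500 people would therefore prove that the optimum is 57.

## 7 Conclusion

We have determined exactly when county-level data force a split within a given set of counties. For planar county-level graphs with $U\le2L$, the best county-level bound for any nonnegative weights can be approximated to any fixed accuracy, in time polynomial in the input size and the population. The vicinity and vertex cut inequalities admit no constant-factor guarantee under the same assumptions.

Our repacking step may route districts across one another inside a split county. It remains open whether a similar scheme exists when only planar realizations are allowed. It would also be useful to make the running time polynomial in $\log P$, and to complete Table 1 at the block level.
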